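# Near-Global Optimality from Almost Every Guess for the Semi-discrete Modified Evolution Equation on a Class of Nonconvex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Modified Evolution Partial Differential Equation (MEPDE) is meant to solve Optimal Control Problems (OCPs) from infeasible guesses, but its convergence argument assumes that controllability survives the whole evolution. We study its Euler semi-discretization without this assumption, for analytic problems with terminal equality constraints. For almost every guess, a bounded evolution can stop only at a second-order obstruction to feasibility. We then consider fixed-horizon problems that are linear in the state, have convex state costs, and have a uniformly tight control set, such as a sphere of thrust directions. For these nonconvex problems we take equal residual gains, almost any interior target, and a sufficiently small mesh size $h$. From almost every guess, the evolution then exists for all variation time and converges to a feasible point whose cost is within $O(h)$ of the global optimum. For direction control with a regular extremal and a nonvanishing primer vector, the limit on fine meshes is the exact discrete global minimizer. Examples show that the restrictions on the guess, the gains and the control set cannot simply be dropped.**

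## I. Introduction

Numerical methods for Optimal Control Problems (OCPs) usually need a good initial guess. With terminal constraints, a poor guess can cause two failures. The linearized constraints may lose rank before feasibility is reached, or the method may converge to a stationary point that is not optimal. Both dangers are present even for linear dynamics when the control is a steering angle.

Zhang, He and Liao [1], building on [2], proposed the Modified Evolution Partial Differential Equation (MEPDE) to dispense with a feasible guess. The constraint residuals decay exponentially in a variation time $\tau$, and the remaining freedom is used to reduce the cost. Their convergence theorem assumes that the Gramian equation stays solvable and the multipliers stay bounded along the unknown evolution. Its conclusion is first-order stationarity, and they close by warning that controllability may be lost.

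Related flows in mathematical programming [3]-[5] are likewise analyzed under a constraint qualification. Continuation methods for motion planning rely on bracket conditions or on estimates of the Gramian [6], [7]. Tikhonov regularization [8] avoids the singularity by changing the flow. Saddle-avoidance theorems [9] concern a smooth dynamical system, whereas the vector field of the MEPDE is undefined at singular controls and can be unbounded near them. For thrust-direction problems, global optimality is available through lossless convexification [10], which replaces the problem by a convex one.

This paper determines what the evolution itself does from almost every guess. We treat terminal equality constraints, analytic data and an Euler semi-discretization.

1. A bounded evolution can stop only at a second-order obstruction to feasibility. If it does not stop and the target is a regular value, it converges to a second-order optimal point (Theorem 1).
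2. If the control set is uniformly tight, both kinds of point satisfy Pontryagin's *global* minimum condition up to $O(h)$ in the mean. The dynamics may be nonlinear (Theorem 2).
3. Suppose also that the dynamics are linear in the state, the state costs are convex and the residual gains are equal. Then, for almost every interior target and all fine meshes, the evolution does not stop, and its limit is globally optimal up to $O(h)$ (Theorem 3). For regular direction-control problems the limit is exactly optimal for the discrete problem (Theorem 4).

In the third case, controllability along the evolution and boundedness of the multipliers are therefore conclusions. The undiscretized equation is treated only conditionally, in Proposition 1.

The main observation is that the evolution lies on a manifold on which it is gradient-like for *the variation time itself*. The singular controls become ordinary critical points there. Several other ingredients are borrowed. The use of Sard's theorem follows the probability-one homotopies of [11], [12]. Tightness is Kuiper's notion [13]. The count of exceptional nodes is a local version of the Shapley-Folkman argument [14], and passing from second-order points to global optima is familiar from low-rank optimization [15].

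Section II collects the tools, Section III contains the results and proofs, and Section IV gives examples.

## II. Preliminaries

### A. Two facts on finite-dimensional dynamics

Manifolds are second countable and have no boundary. "Analytic" means real-analytic, and null sets refer to the Riemannian volume.

**Lemma 1** (Łojasiewicz; see [16, Theorem 2.2], whose proof is local): Let $W$ be an analytic function on an analytic Riemannian manifold. Let $z(\sigma)$, $\sigma\ge0$, be a $C^1$ curve in a compact set such that, for some $c>0$,

$$\frac{\mathrm dW}{\mathrm d\sigma}\le-c\left(|\nabla W|^2+\Big|\frac{\mathrm dz}{\mathrm d\sigma}\Big|^2\right).$$

Then $z(\sigma)$ converges as $\sigma\to\infty$.

Call a zero of a vector field *unstable* if the linearization there has an eigenvalue with positive real part. The next argument is that of [9].

**Lemma 2**: For a smooth vector field, the points whose forward orbits converge to an unstable zero form a null set.

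**Proof**: By the center-stable manifold theorem [17, Theorem III.7], each unstable zero has an open neighborhood such that all forward orbits remaining in it lie in one $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the unstable zeros. An orbit converging to an unstable zero therefore lies, at some integer time, in one of countably many null sets. The time maps of the flow are local diffeomorphisms, so the preimages of these sets are null. ■

### B. Tight control sets

**Definition 1**: Let $U$ be a compact connected analytic Riemannian manifold. An analytic map $b:U\to\mathbb R^r$ is *uniformly tight* if there is $\kappa>0$ such that, for every $p\in\mathbb R^r$ and every critical point $u$ of $\phi=p^{\mathrm T}b$,

$$\phi(u)-\min_U\phi\le\kappa\max\{0,-\lambda_{\min}(\operatorname{Hess}\phi(u))\}.\tag{1}$$

This is a quantitative form of the two-piece property of tight maps [13]. It holds in the following cases.

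* **Directions.** Let $U=S^{m-1}$ with $m\ge2$, and $b(u)=u$. The only nonminimal critical point is $p/|p|$. The gap there is $2|p|$ and the Hessian is $-|p|I$. The case $m=2$ is a steering angle.
* **Ovaloids.** Let $b$ be the inclusion of a closed convex analytic hypersurface with positive principal curvatures. At the only nonminimal critical point, both the gap and the negative Hessian are comparable to $|p|$.
* **Attitudes.** Let $b(u)=uu^{\mathrm T}$ on $S^{m-1}$. Then $\phi$ is a Rayleigh quotient and (1) holds with $\kappa=1/2$. With unit quaternions, this covers affine functions of a rotation matrix.
* **Products.** A product of uniformly tight maps satisfies (1) with the sum of their constants.

## III. Semi-discrete MEPDE for OCPs with Terminal Constraints

### A. Problem definition

**Problem 1**: On a fixed horizon $[t_0,t_f]$, minimize

$$J=\varphi(x(t_f))+\int_{t_0}^{t_f}L(x,u,t)\,\mathrm dt$$

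subject to

$$\dot x=f(x,u,t),\qquad x(t_0)=\bar x\in\mathbb R^n,\qquad g(x(t_f))=y\in\mathbb R^q .$$

The control takes values in a connected analytic manifold $U$. The functions $f,L,\varphi,g$ are analytic in $(x,u)$ for each $t$.

The control gain is represented by an analytic Riemannian metric on $U$. For $U=\mathbb R^m$ with the gain matrix $K$ of [1], this metric is $\xi^{\mathrm T}K^{-1}\xi$.

Put $h=(t_f-t_0)/N$ and $t_i=t_0+ih$. A *guess* is any point

$$z=(x_0,\dots,x_N,u_0,\dots,u_{N-1})\in Z=\mathbb R^{n(N+1)}\times\mathcal U,\qquad \mathcal U=U^N .$$

Its residual vector $e$ has the components

$$e_{\rm in}=x_0-\bar x,\qquad e_i=\frac{x_{i+1}-x_i}{h}-f(x_i,u_i,t_i).\tag{2}$$

The states can be recovered recursively from $(u,e)$, so $(u,e)$ are global analytic coordinates on $Z$. In these coordinates write

$$G(u,e)=g(x_N),\qquad J_h(u,e)=\varphi(x_N)+h\sum_{i=0}^{N-1}L(x_i,u_i,t_i).$$

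The discrete problem is to minimize $J_h$ subject to $e=0$ and $G=y$. We give $\mathcal U$ the metric $\|\xi\|^2=h\sum_i|\xi_i|^2$.

### B. Evolution equations

Following [1], impose the residual law

$$\frac{\mathrm de}{\mathrm d\tau}=-K_ee,\qquad\frac{\mathrm dG}{\mathrm d\tau}=-K_g(G-y).\tag{3}$$

Here $K_e=\operatorname{diag}(K_{x_0},K_f,\dots,K_f)$ and $K_g$ are symmetric positive definite. The second equation requires the control velocity $\xi$ to satisfy

$$D_uG\,\xi=-w,\qquad w=K_g(G-y)-D_eG\,K_ee.\tag{4}$$

Among these velocities, choose the minimizer of $\frac12\|\xi\|^2+D_uJ_h\,\xi$. This gives

$$\frac{\mathrm du}{\mathrm d\tau}=-\nabla_uJ_h-(D_uG)^*\pi,\qquad M\pi=w-D_uG\,\nabla_uJ_h,\qquad M=D_uG\,(D_uG)^*.\tag{5}$$

We call (3), (5) the *semi-discrete MEPDE*. It is the discrete counterpart of Eqs. (33), (45)-(47) and (58) of [1]. The computations in [1] discretize the final formulas. We derive the formulas after discretizing, so that (3) holds exactly.

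The equations define an analytic vector field $V$ on the open set $Z_r=\{\det M>0\}$. For a guess in $Z_r$, let $[0,\tau_*)$ be the maximal forward interval of existence. The evolution is *bounded* if it stays in a compact subset of $Z$. This is automatic when $U$ is compact.

**Definition 2**: For $\alpha\in\{0,1\}$ and $\mu\in\mathbb R^q$, put $\Lambda=\alpha J_h+\mu^{\mathrm T}G$ and consider the conditions

$$D_u\Lambda=0,\qquad D_u^2\Lambda(\xi,\xi)\ge0\quad\text{for all }\xi\in\ker D_uG.\tag{6}$$

A *second-order point* is a feasible point at which (6) holds for some $(\alpha,\mu)=(1,\pi)$. An *obstruction* is a point at which (6) holds for some $(\alpha,\mu)=(0,\nu)$ with $\nu^{\mathrm T}w>0$.

At an obstruction, (4) asks the control to decrease $\nu^{\mathrm T}G$, while the necessary conditions for a constrained minimum of this function already hold to second order. Neither notion depends on the metric of $U$.

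### C. The variation time as a Lyapunov function

**Theorem 1**: Fix $N$, the gains and the target $y$. For almost every guess in $Z_r$, if the evolution is bounded, then the following hold.

(a) If $\tau_*<\infty$, then $z(\tau)$ converges to an obstruction at which $D_uG$ has rank $q-1$.

(b) If $\tau_*=\infty$ and $y$ is a regular value of $G(\cdot,0)$, then $z(\tau)$ converges to a second-order point. Moreover $\pi(\tau)$ converges and $\inf_{\tau\ge0}\lambda_{\min}(M)>0$.

By Sard's theorem, the condition on $y$ in (b) holds for almost every target, simultaneously for all $N$.

**Proof**: *Step 1: the manifold of the residual law.* Fix the initial residual $e^0$ and put $e(\tau)=\exp(-K_e\tau)e^0$. On $\mathcal U\times\mathbb R$ define

$$\mathcal G(u,\tau)=\exp(K_g\tau)\big(G(u,e(\tau))-y\big).$$

Its derivative is

$$D\mathcal G=\exp(K_g\tau)\,[\,D_uG,\ w\,].\tag{7}$$

By (3), $\mathcal G$ keeps the constant value $\gamma=G(u^0,e^0)-y$ along an evolution. By Sard's theorem, almost every $\gamma\in\mathbb R^q$ is a regular value of $\mathcal G$. Fix such a value. Then

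$$\Sigma=\mathcal G^{-1}(\gamma)$$

is a closed analytic submanifold. Give it the metric induced by $\|\xi\|^2+\mathrm d\tau^2$. In Steps 1-3, $\nabla$ is the gradient on $\Sigma$, and $J_h$ stands for the function $J_h(u,e(\tau))$ on $\Sigma$.

The coordinate function $\tau$ is critical at a point of $\Sigma$ exactly when (4) has no solution there. Since the matrix (7) is onto, this happens exactly when $D_uG$ is not onto, and its rank is then $q-1$. Thus the singular controls on $\Sigma$ are the critical points of $\tau$.

*Step 2: removal of the singularity.* At a noncritical point, the vector $\zeta=(\mathrm du/\mathrm d\tau,1)$ minimizes $\frac12|\zeta|^2+\mathrm dJ_h(\zeta)$ among the tangent vectors of $\Sigma$ with $\mathrm d\tau(\zeta)=1$. Indeed, on this affine space the objective differs from the one defining (5) by a constant. Hence

$$\zeta=-\nabla J_h+\frac{1+\langle\nabla J_h,\nabla\tau\rangle}{|\nabla\tau|^2}\,\nabla\tau .$$

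Multiplying by $|\nabla\tau|^2$ gives

$$Y=\nabla\tau+\langle\nabla J_h,\nabla\tau\rangle\nabla\tau-|\nabla\tau|^2\nabla J_h.\tag{8}$$

This vector field is analytic on all of $\Sigma$. It satisfies

$$\mathrm d\tau(Y)=|\nabla\tau|^2,\qquad Y=\nabla\tau+O(|\nabla\tau|^2)\quad\text{on compact sets}.\tag{9}$$

Its zeros are therefore the critical points of $\tau$, and its linearization at a zero is $\operatorname{Hess}\tau$.

Consider a bounded evolution on $\Sigma$ with $\tau_*<\infty$. In the time $\mathrm d\sigma=\mathrm d\tau/|\nabla\tau|^2$, it is an orbit of $Y$ in a compact set. The range of $\sigma$ is infinite. Otherwise the orbit would reach a point of $\Sigma$ in finite time. That point cannot be a zero of $Y$, so $M$ would be invertible there and the evolution would extend beyond $\tau_*$.

By (9), Lemma 1 applies with $W=-\tau$. The orbit converges to a point $(u_*,\tau_*)$, which must be a zero of $Y$.

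*Step 3: the limit.* At $(u_*,\tau_*)$ choose $\nu$ with $\nu^{\mathrm T}D_uG=0$ and $\nu^{\mathrm T}w=1$. The function $\psi=\nu^{\mathrm T}\exp(-K_g\tau_*)\mathcal G$ is constant on $\Sigma$. By (7), $\tau-\psi$ is critical at $(u_*,\tau_*)$ as a function on $\mathcal U\times\mathbb R$. The Hessian of $\tau|_\Sigma$ is thus the restriction of the Hessian of $\tau-\psi$ to the tangent space, which is $\ker D_uG\times\{0\}$. This gives

$$\operatorname{Hess}\tau=-D_u^2(\nu^{\mathrm T}G)\big|_{\ker D_uG}.\tag{10}$$

So the limit is an obstruction unless it is an unstable zero of $Y$.

By Lemma 2, the points converging to unstable zeros form a null subset of $\Sigma$. This subset is a union of orbits. By (9), $Y$ is transverse to the initial slice

$$\Sigma_0=\{(u,0)\in\Sigma:\det M>0\}.$$

In a flow box, the null subset is the product of an interval with its trace on $\Sigma_0$. The trace is therefore null in $\Sigma_0$.

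Now let $\mathcal B\subset Z_r$ be the set of guesses with bounded evolution for which (a) fails. It is a Borel set, because $\tau_*$ is lower semicontinuous, the flow is continuous, and the obstructions of rank $q-1$ form a Borel set. The map $(e,G-y)$ is a submersion on $Z_r$, and its fibers are the slices $\Sigma_0$. We have shown that, for every $e^0$ and almost every $\gamma$, the set $\mathcal B$ is null in the corresponding fiber. Fubini's theorem in submersion charts shows that $\mathcal B$ is null. This proves (a).

*Step 4: infinite variation time.* Put $\mathcal E=(e,G-y)$ and $\mathcal F=\mathcal E^{-1}(0)$. Since $y$ is a regular value, $\mathcal F$ is an analytic submanifold contained in $Z_r$. By (5), on $\mathcal F$ the field $V$ equals $-\operatorname{grad}(J_h|_{\mathcal F})$. By (3), the limit set of a bounded global evolution is a compact subset of $\mathcal F$.

On a small neighborhood of this limit set, let $\Pi$ be the nearest-point projection onto $\mathcal F$, which is analytic. Put $\beta(z)=|\operatorname{grad}(J_h|_{\mathcal F})(\Pi z)|$. Since $\operatorname{dist}(z,\Pi z)=O(|\mathcal E|)$,

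$$D\Pi\,V(z)=-\operatorname{grad}(J_h|_{\mathcal F})(\Pi z)+O(|\mathcal E|).$$

Let $k_0$ be the least eigenvalue of the residual gains, and set $W=J_h\circ\Pi+\theta|\mathcal E|^2$. For a large constant $\theta$ and all large $\tau$,

$$\frac{\mathrm dW}{\mathrm d\tau}\le-\beta^2+C\beta|\mathcal E|-2\theta k_0|\mathcal E|^2\le-\tfrac12\big(\beta^2+|\mathcal E|^2\big).$$

Both $|V|$ and $|\nabla W|$ are $O(\beta+|\mathcal E|)$. By Lemma 1, the evolution converges to a zero $z_*\in\mathcal F$ of $V$. Since $z_*\in Z_r$, the claims on $M$ and $\pi$ follow by continuity.

The space $T_{z_*}\mathcal F=\ker D_uG\times\{0\}$ is invariant under $DV(z_*)$. The restriction of $DV(z_*)$ to it is minus the Hessian of $J_h|_{\mathcal F}$, and this Hessian is the form in (6) with $(\alpha,\mu)=(1,\pi)$. If $z_*$ is not a second-order point, it is therefore an unstable zero of $V$. Lemma 2 on $Z_r$ completes the proof. ■

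If the form in (10) is negative definite, then $\tau$ has a strict local maximum on $\Sigma$. No continuous evolution obeying (3) can pass such a point, however its control velocity is chosen.

The proof uses only that $G$ and $J_h$ are analytic on the product of an analytic Riemannian manifold and a residual space. Theorem 1 therefore also covers other analytic explicit schemes, and a free terminal time introduced as an extra coordinate by rescaling the horizon.

### D. Recovery of the minimum principle

**Assumption A**: The manifold $U$ is compact, $b:U\to\mathbb R^r$ is uniformly tight, and

$$f=f_0(x,t)+f_1(x,t)b(u),\qquad L=L_0(x,t)+L_1(x,t)^{\mathrm T}b(u).$$

The coefficients and their $x$-derivatives up to order two are locally Lipschitz in $(x,t)$, and $|f|\le C(1+|x|)$.

From now on, estimates use a fixed metric for which (1) holds. The evolution may use any analytic metric.

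Given $(\alpha,\mu)$, let $H=\alpha L+\lambda^{\mathrm T}f$. Define the costates and the *primer vectors* $p_i$ by

$$\lambda_N=\alpha\varphi_x+g_x^{\mathrm T}\mu,\qquad\lambda_i=\lambda_{i+1}+hH_x(x_i,u_i,\lambda_{i+1},t_i),$$

$$p_i=\alpha L_1(x_i,t_i)+f_1(x_i,t_i)^{\mathrm T}\lambda_{i+1}.$$

The defect in Pontryagin's minimum condition at node $i$ is

$$\Delta_i=H(x_i,u_i,\lambda_{i+1},t_i)-\min_{u\in U}H(x_i,u,\lambda_{i+1},t_i)=p_i^{\mathrm T}b(u_i)-\min_Up_i^{\mathrm T}b .$$

**Theorem 2**: Under Assumption A, for each $R\ge0$ there is a constant $C$, independent of $N$, $y$ and the gains, with the following property. Suppose that (6) holds at a point with $|e_{\rm in}|+h\sum_i|e_i|\le R$. Put $\rho=\alpha+|\mu|$. Then $\Delta_i\le C\rho h$ at all but at most $q$ nodes, and

$$h\sum_i\Delta_i\le C\rho h.\tag{11}$$

The residual norms do not increase along the evolution. The theorem therefore applies to both limits in Theorem 1, with $R$ determined by the guess.

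**Proof**: Regard the states and $\Lambda$ as functions of $v=(v_i)$, where $v_i=b(u_i)$ ranges over the compact set $\mathcal V=\operatorname{conv}b(U)$. The discrete Gronwall inequality bounds the states and gives $\partial x_l/\partial v_i=O(h)$.

Since $f$ is affine in $v$, the recursion for $\partial^2x_l/\partial v_i\partial v_j$ has a source of size $O(h^3)$ at each step. It has additional sources of size $O(h^2)$ at steps $i$ and $j$ only. These second derivatives are therefore $O(h^2)$, also when $i=j$. The same count applies to the running cost. Hence

$$\frac{\partial\Lambda}{\partial v_i}=hp_i,\qquad|p_i|\le C\rho,\qquad\left|\frac{\partial^2\Lambda}{\partial v_i\partial v_j}\right|\le C\rho h^2.\tag{12}$$

The first condition in (6) says that each $u_i$ is a critical point of $p_i^{\mathrm T}b$. The chain rule gives

$$D_u^2\Lambda(\xi,\xi)\le h\sum_i\operatorname{Hess}(p_i^{\mathrm T}b)(\xi_i,\xi_i)+C_0\rho\Big(h\sum_i|\xi_i|\Big)^2.\tag{13}$$

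Suppose that at $q+1$ nodes the Hessian of $p_i^{\mathrm T}b$ has an eigenvalue below $-C_0(q+1)\rho h$. Choose a corresponding eigenvector at each of these nodes. They span a space of dimension $q+1$, which contains a nonzero $\xi\in\ker D_uG$. For this vector,

$$\Big(\sum_i|\xi_i|\Big)^2\le(q+1)\sum_i|\xi_i|^2 .$$

The right side of (13) is then negative, contradicting (6).

So there are at most $q$ such nodes. At all other nodes, (1) gives $\Delta_i\le\kappa C_0(q+1)\rho h$. At the exceptional nodes, (12) gives $\Delta_i\le C\rho$. Summation proves (11). ■

### E. Global existence and global optimality

**Assumption B**: Assumption A holds with

$$f=A(t)x+B(t)b(u)+a(t),\qquad L=\ell(x,t)+c(t)^{\mathrm T}b(u),\qquad g(x)=Px,$$

where $\varphi$ and $\ell$ are convex in $x$. The gains $K_{x_0}$, $K_f$ and $K_g$ all equal $kI$ for one number $k>0$.

Both examples of [1] use equal residual gains. We require no relation between $k$ and the control gain.

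Let $\mathcal R$ be the set of values $Px(t_f)$ reached by measurable controls in the continuous problem. Let $J^*$ be the infimum in Problem 1.

**Theorem 3**: Under Assumption B, there are a null set of targets and a constant $C$, both independent of $N$ and the gains, with the following property. Let $y$ lie outside the null set. Suppose that $\mathcal R$ contains the closed ball of radius $d>0$ about $y$, and that $h\le d/C$. Then, for almost every guess in $Z$:

(a) The evolution exists for all $\tau\ge0$, with $\inf_\tau\lambda_{\min}(M)>0$ and bounded multipliers. It converges to a feasible point, whose control we denote by $u_*$.

(b) The cost of this point exceeds the global minimum of the discrete problem by at most $Ch/d$.

(c) Applied to the continuous system, the step function $u_*$ gives

$$|Px(t_f)-y|\le Ch,\qquad J(u_*)\le J^*+Ch/d.$$

The bounds on $M$ and on the multipliers in (a) may depend on the guess and on $N$.

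**Proof**: Write $E(u)=G(u,0)$. The null set of targets is the union over $N$ of the critical values of $E$. For $e=0$, regard $E$ and $J_h$ as functions of $v\in\mathcal V^N$. Then $E$ is affine and $J_h$ is convex.

*Step 1: two estimates.* Given a measurable control, let $v_i$ be the average of $b(u(t))$ over $[t_i,t_{i+1}]$. The coefficients are Lipschitz in $t$ and the trajectories are uniformly Lipschitz. Each Euler step thus has error $O(h^2)$, and Gronwall's inequality gives

$$|E(v)-Px(t_f)|+|J_h(v)-J|\le C_1h.\tag{14}$$

For $\mu\ne0$, apply this to a control reaching $y-d\mu/|\mu|$. It follows that for every $\mu$ there is $v\in\mathcal V^N$ with

$$\mu^{\mathrm T}(E(v)-y)\le-(d-C_1h)|\mu|.\tag{15}$$

Next suppose that (6) holds at $(u,0)$. By convexity, (12) and Theorem 2, every $v\in\mathcal V^N$ satisfies

$$\Lambda(v)\ge\Lambda(u)+h\sum_ip_i^{\mathrm T}\big(v_i-b(u_i)\big)\ge\Lambda(u)-C_1h(\alpha+|\mu|).\tag{16}$$

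We take $C_1$ large enough for (14), for (16), and for the bound $|J_h|\le C_1$ on $\mathcal V^N$. Assume $4C_1h\le d$.

*Step 2: there is no obstruction.* By linearity, $G(u,e)=E(u)+Se$ for a matrix $S$. Since the residual gains are equal,

$$w=k(G-y)-kSe=k(E(u)-y).\tag{17}$$

The conditions defining an obstruction therefore do not involve $e$. At an obstruction, (16) with $\alpha=0$ gives

$$\nu^{\mathrm T}(E(v)-y)\ge\nu^{\mathrm T}(E(u)-y)-C_1h|\nu|>-C_1h|\nu|$$

for every $v\in\mathcal V^N$. This contradicts (15).

*Step 3: almost every guess lies in $Z_r$.* Let $u$ minimize $|E-y|^2$ on the compact manifold $\mathcal U$, and put $\nu=E(u)-y$. The necessary conditions for this minimum give (6) with $(\alpha,\mu)=(0,\nu)$. If $\nu\ne0$, then $\nu^{\mathrm T}w=k|\nu|^2>0$, contradicting Step 2.

So $E(u)=y$. Since $y$ is a regular value, $\det M>0$ at this point. The function $\det M$ is analytic on the connected manifold $Z$, so its zero set is null.

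Every evolution is bounded because $U$ is compact. Step 2 excludes case (a) of Theorem 1. Case (b) of that theorem now proves (a), and shows that the limit is a second-order point.

*Step 4: optimality.* Let $u_*$ be the control of any second-order point, with multiplier $\pi$. Inequality (16) reads

$$J_h(v)+\pi^{\mathrm T}(E(v)-y)\ge J_h(u_*)-C_1h(1+|\pi|).\tag{18}$$

Choosing $v$ as in (15) gives $(d-2C_1h)|\pi|\le2C_1+C_1h$. Since $d$ is bounded by the diameter of $\mathcal R$, we obtain $1+|\pi|\le C/d$.

Inserting any feasible discrete control in (18) proves (b). Inserting the averages of any feasible continuous control, and using (14), gives $J_h(u_*)\le J^*+Ch/d$. Applying (14) to the step function $u_*$ proves (c). ■

For direction control, the error term in (b) disappears under a condition on the optimal solution alone. Let $U=S^{m-1}$ and $b(u)=u$. Put $Q(t)=P\Phi(t_f,t)B(t)$, where $\Phi$ is the transition matrix of $A$.

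**Theorem 4**: In the setting of Theorem 3 with direction control, suppose that Problem 1 has a feasible normal Pontryagin extremal $(\hat x,\hat u,\hat\lambda,\hat\pi)$ with the following properties. Its primer vector $\hat p=c+B^{\mathrm T}\hat\lambda$ vanishes nowhere on $[t_0,t_f]$, and

$$\hat M=\int_{t_0}^{t_f}Q(I-\hat u\hat u^{\mathrm T})Q^{\mathrm T}\,\mathrm dt$$

is invertible. Then, for all sufficiently large $N$, the discrete problem has a unique global minimizer, and the evolution converges to it from almost every guess.

**Proof**: The minimum condition gives $\hat u=-\hat p/|\hat p|$. By convexity, every measurable control with values in $S^{m-1}$ satisfies

$$J(u)+\hat\pi^{\mathrm T}(Px(t_f)-y)\ge J(\hat u)+\int\hat p^{\mathrm T}(u-\hat u)\,\mathrm dt=J(\hat u)+\frac12\int|\hat p|\,|u-\hat u|^2\,\mathrm dt .$$

In particular $J^*=J(\hat u)$. Let $u$ now be the control of any second-order point of the discrete problem. The estimates in Theorem 3(c) hold for it, by Step 4 above. Hence $\|u-\hat u\|_{L^2}^2=O(h)$, and the discrete states converge uniformly to $\hat x$. All limits below are taken as $h\to0$ and are uniform over second-order points.

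Write $p_i=p_i^0+Q_i^{\mathrm T}\pi$, where $hQ_i=\partial E/\partial v_i$ and $p_i^0$ is the primer vector for $(\alpha,\mu)=(1,0)$. Both $Q_i$ and $p_i^0$ converge uniformly to their continuous counterparts. Stationarity means $(I-u_iu_i^{\mathrm T})p_i=0$. Multiplying by $hQ_i$ and summing gives

$$M_h\pi=-h\sum_iQ_i(I-u_iu_i^{\mathrm T})p_i^0,\qquad M_h=h\sum_iQ_i(I-u_iu_i^{\mathrm T})Q_i^{\mathrm T}.$$

The same identity holds for the continuous extremal. Thus $M_h\to\hat M$ and $\pi\to\hat\pi$. For small $h$ it follows that $|p_i|\ge\delta>0$ at all nodes, with $\delta$ independent of $h$, and that $u_i=\pm p_i/|p_i|$.

Suppose the plus sign occurs at node $j$. Let $\xi$ consist of a unit tangent vector $\xi_j$ at that node and zero elsewhere. Put

$$\eta_i=-h(I-u_iu_i^{\mathrm T})Q_i^{\mathrm T}M_h^{-1}Q_j\xi_j .$$

Then $\max_i|\eta_i|=O(h)$ and $\xi+\eta\in\ker D_uG$. By (13),

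$$D_u^2\Lambda(\xi+\eta,\xi+\eta)\le-\delta h+O(h^2)<0,$$

which contradicts (6). So $u_i=-p_i/|p_i|$ at every node.

For any feasible discrete control $u'$, the first inequality in (16) now gives

$$J_h(u')\ge J_h(u)+\frac h2\sum_i|p_i|\,|u_i'-u_i|^2 .$$

Every second-order point is therefore the unique global minimizer. By the proof of Theorem 3, almost every evolution converges to a second-order point. ■

### F. The undiscretized MEPDE

Theorem 1 depends on Sard's theorem in finite dimension, and we do not prove global existence for the undiscretized equation. Saddle avoidance does have a counterpart there, in which a single rough guess serves for all problems.

For direction control with a scalar gain $K$ on a fixed horizon, the control equation of the MEPDE is

$$\frac{\partial u}{\partial\tau}=K(su-p),\qquad s=p^{\mathrm T}u,\qquad p=L_1+f_1^{\mathrm T}\lambda.\tag{19}$$

Call a continuous guess $u(\cdot,0)$ *rough* if it is not Lipschitz on any set of positive measure. By Jarník's theorem on approximate derivatives [18], a Baire-generic continuous steering angle is rough.

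**Proposition 1**: Let (19) hold for all $\tau\ge0$, starting from a rough guess. Suppose that $p$ is bounded, is Lipschitz in $t$ with a constant $l$ independent of $\tau$, and converges for each $t$ as $\tau\to\infty$. Then the defect $s+|p|$ in the minimum condition tends to zero for almost every $t$.

Under Assumption A, the hypotheses on $p$ hold if $x$ and $\lambda$ are bounded and converge, and the dynamics residual is bounded.

**Proof**: The claim is clear where the limit $p^\infty(t)$ vanishes. Elsewhere, put $\chi=u^{\mathrm T}p^\infty/|p^\infty|$. Then

$$\partial_\tau\chi=-K|p^\infty|(1-\chi^2)+o(1),$$

so $\chi$ tends to $-1$ or to $+1$. The first case gives the claim. In the second, $t$ belongs to one of the closed sets

$$S_j=\{t:\ s(t,\tau)\ge1/j\ \text{ for all }\tau\ge j\}.$$

Let $t,t'\in S_j$, and mark values at $t'$ by a prime. Since $|u|=|u'|=1$, Eq. (19) gives

$$\tfrac12\partial_\tau|u-u'|^2=\tfrac K2(s+s')|u-u'|^2-K(u-u')^{\mathrm T}(p-p').\tag{20}$$

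If $|u-u'|>jl|t-t'|$ at $\tau=j$, then (20) forces $|u-u'|$ to grow without bound, which is impossible. Gronwall's inequality, applied backward to (20) on $[0,j]$, now gives

$$|u(t,0)-u(t',0)|\le C_j|t-t'|.$$

The guess is thus Lipschitz on $S_j$, so every $S_j$ is null. ■

## IV. Illustrative Examples

We first consider the classical maximum-velocity transfer [19].

**Example 1**: On $[0,1]$, starting from the origin, let

$$\dot x_1=\cos u,\qquad\dot x_2=x_3,\qquad\dot x_3=\sin u .$$

Maximize $x_1(1)$ subject to $(x_2(1),x_3(1))=y$, where $y$ is an interior point of $\mathcal R$.

Every control with values in $\{\pm\pi/2\}$ has zero Gramian. By the bang-bang principle, such controls reach every point of $\mathcal R$. The discrete problem has $2^N$ of them. So the controllability assumption of [1] fails at some feasible control for every target.

Put $\omega(t)=(1-t,1)^{\mathrm T}$. The convex function

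$$\mu\mapsto\int_0^1\sqrt{1+(\mu^{\mathrm T}\omega)^2}\,\mathrm dt+\mu^{\mathrm T}y$$

is at least $d|\mu|$, where $d$ is as in Theorem 3. It therefore has a minimizer $\hat\pi$. The vanishing of its gradient says that the linear tangent law

$$(\cos\hat u,\sin\hat u)=\frac{(1,-\hat\pi^{\mathrm T}\omega)}{\sqrt{1+(\hat\pi^{\mathrm T}\omega)^2}}$$

is feasible. This is a normal extremal. Its primer vector $(-1,\hat\pi^{\mathrm T}\omega)$ never vanishes, and $\hat M=\int_0^1\cos^2\hat u\;\omega\omega^{\mathrm T}\,\mathrm dt$ is positive definite.

Theorem 4 applies. With equal residual gains, for almost every such $y$ and every sufficiently fine mesh, the evolution converges from almost every guess to the discrete global optimum.

The second example tests the hypotheses of Theorem 3.

**Example 2**: On $[0,1]$, let $\dot x=\phi(u)$ with $\phi=p^{\mathrm T}b$. Require $x(0)=0$ and $x(1)=y$, and take $J=0$. Then $E(u)=N^{-1}\sum_i\phi(u_i)$. With equal residual gains, the evolution is

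$$\frac{\mathrm du_i}{\mathrm d\tau}=-\frac{k(E-y)}{M}\operatorname{grad}\phi(u_i),\qquad E-y=\exp(-k\tau)\big(E(u^0)-y\big).$$

i) *Some guesses must be excluded.* Let $\phi=\cos u$ and $-1<y<0$. A node starting at $u_i=0$ never moves. If at least half of the nodes start there, then $E\ge0$ throughout. The evolution stops in finite time, even if $M>0$ initially.

ii) *Unequal residual gains can fail on an open set.* Keep $\phi=\cos u$, and take $K_e=k_eI$ and $K_g=k_g\ne k_e$. The law (3) requires

$$E-y=\exp(-k_g\tau)\big(E(u^0)-y\big)+\big(\exp(-k_g\tau)-\exp(-k_e\tau)\big)Se^0 .$$

When $|Se^0|$ is large, this would force $E$ out of $[-1,1]$.

iii) *A spurious strict local minimum causes failure with high probability.* Suppose that $\phi$ has a strict local minimizer $u^\circ$ with $D=\phi(u^\circ)-\min\phi>0$. Let $O$ be a component of an open sublevel set that contains $u^\circ$ and on which $\phi\ge\phi(u^\circ)$. Let $2\varepsilon$ be its normalized volume. Choose an interior target

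$$\min\phi<y<\min\phi+\varepsilon D .$$

Suppose that at least $\varepsilon N$ nodes start in $O$. Then $E>y$, every $\phi(u_i)$ is nonincreasing, and those nodes remain in $O$. Hence $E\ge\min\phi+\varepsilon D$ throughout, and the evolution stops in finite time. For independent uniformly distributed nodes, the probability of this event tends to one as $N\to\infty$.

## V. Conclusion

For almost every guess, the semi-discrete MEPDE with analytic data and terminal equality constraints is a gradient-like flow for its own variation time. A bounded evolution therefore loses controllability only at second-order obstructions. For state-linear problems with convex state costs, a uniformly tight control set and equal residual gains, an interior target has no obstruction on fine meshes. For almost every such target and almost every guess, the method reaches the global optimum up to $O(h)$, and reaches the discrete optimum exactly under the hypotheses of Theorem 4.

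The results give no bound on the variation time needed to approach the optimal cost, and they do not cover the active-set treatment of inequalities in [1]. Global existence for the undiscretized equation on this class remains open.
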